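\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\qJ}{q_{\mathrm{J}}}
\newcommand{\muJ}{\mu_{\mathrm{J}}}
\newcommand{\Vol}{\mathrm{Vol}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{Worst-Case Risk of the Jeffreys Prior\\ for Exponential Families on Finite Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction with the Jeffreys prior in $d$-dimensional exponential families on $k$ points. Bolik and Hofmann asked for general bounds on how far this prior is from optimal. We give finite-sample bounds that hold for every such family and every parameter, with a universal constant $C$. After $n\ge Cd$ observations, the Kullback-Leibler risk for the next sample is at most $Cd^{3/2}\log(ek/d)/n$. The exponent $3/2$ is sharp: for $d\ge4$ and $k\ge Cd$, one family of dimension at most $d$ on at most $k$ points attains this order for all $n\ge Cd$. We also show that the minimax risk never exceeds $Cd\log(ek/d)/n$. Hence the Jeffreys prior can lose a factor of order $\sqrt d$, even as $n\to\infty$. For any number of observed and predicted samples, its risk exceeds the minimax risk by at most $Cd\log(ek/d)$.
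\end{abstract}

\section{Introduction}
A Bayesian predicts by averaging the model over the posterior. Suppose that the observations $\by_{1:n}$ and the future samples $\by^*_{1:m}$ are i.i.d.\ from a member of a family $(p_\theta)$. A prior $\mu$ then gives the posterior predictive distribution
$$q(\by^*_{1:m}\mid\by_{1:n})=\frac{\int p_\theta(\by_{1:n})\,p_\theta(\by^*_{1:m})\,d\mu(\theta)}{\int p_\theta(\by_{1:n})\,d\mu(\theta)}.$$
We judge any predictive procedure $q$ by its \emph{predictive risk} at the true parameter $\theta^*$, and compare this with the minimax risk:
$$R_{n,m}(\theta^*,q)=\E_{\theta^*}\left[\log\frac{p_{\theta^*}(\by^*_{1:m})}{q(\by^*_{1:m}\mid\by_{1:n})}\right],\qquad R^*_{n,m}=\inf_q\sup_{\theta^*}R_{n,m}(\theta^*,q).$$
The posterior predictive of a proper prior minimizes the prior average of the risk \cite{aitchison}. If an amenable symmetry group acts simply transitively on the parameters, then under regularity assumptions the right-invariant prior attains $R^*_{n,m}$ \cite{komaki,liang,bolik}.

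Most models have no such group. The usual default is then the Jeffreys prior $d\muJ=\sqrt{\det\mathcal I(\theta)}\,d\theta$, where $\mathcal I$ is the Fisher information. We write $\qJ$ for its posterior predictive. Bolik and Hofmann \cite[Section 3.2]{bolik} found numerically that $\qJ$ quickly approaches the optimum for the bivariate normal distribution. They asked for general bounds on this gap, and for conditions under which the risk of $\qJ$ is bounded at all.

We answer both questions for exponential families on a set $\Y$ with $k$ elements:
\begin{equation}\label{eq:family}
p_\theta(y)\propto h_y\exp(\mathbf a_y\cdot\theta),\qquad \theta\in\R^d,\quad d\ge1.
\end{equation}
Here $h_y>0$, and the vectors $\mathbf a_y$ affinely span $\R^d$, so that $k>d$. This class contains the log-linear models for contingency tables and the Markov random fields on finite state spaces. All bounds are expressed through
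$$\Delta=d\log(ek/d).$$
Throughout, $C$ and $c$ are positive universal constants that may change between occurrences, and $O(\cdot)$ hides only such constants.

The risk of $\qJ$ is always bounded, and it is at most $R^*_{n,m}+C\Delta$ (Theorem \ref{thm:main}). For next-sample prediction we find the exact worst-case order. Let $d\ge4$, $k\ge Cd$ and $n\ge Cd$, and take suprema over all families of dimension at most $d$ on at most $k$ points. Then, up to universal factors,
\begin{equation}\label{eq:orders}
\sup_{\text{families}}\ \sup_{\theta^*}R_{n,1}(\theta^*,\qJ)\asymp\frac{\sqrt d\,\Delta}{n},\qquad\qquad \sup_{\text{families}}R^*_{n,1}\asymp\frac{\Delta}{n}.
\end{equation}
The factor $\sqrt d$ has a simple origin. While the sample size doubles, $\qJ$ incurs a total risk of $O(\Delta)$. A constant fraction of this amount can be lost on a single observation, which rules out a region of very large Jeffreys volume. The arrival time of that observation can be concentrated in a window of $n/\sqrt d$ steps. Our upper bound shows that no narrower window is possible.

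\subsection{Prior Work}
The general theory of the Jeffreys prior is asymptotic. Clarke \& Barron \cite{clarke} showed that it is asymptotically least favorable for the cumulative risk on compact sets of interior parameters. Takeuchi \& Barron \cite{takeuchi} obtain asymptotically minimax regret with variants of it. Aslan \cite{aslan} and Sweeting, Datta \& Ghosh \cite{sweeting} compare priors through expansions of the risk at a fixed parameter, where the leading term for the next sample is $d/(2n)$. These results do not control the supremum of the next-sample risk over $\R^d$. Gr\"unwald \& Harremo\"es \cite{gh} study when the Jeffreys integral and the minimax regret are finite.

Much more is known for the saturated family $k=d+1$. There $\qJ$ adds $1/2$ to each count \cite{kt}, and it is within a constant factor of the minimax risk, which is asymptotic to $d/(2n)$ \cite{krichevskiy,braess}. Our lower bound shows that this does not carry over to subfamilies. Abbott \& Machta \cite{abbott} exhibit poor behavior of the Jeffreys prior in nonlinear models with many parameters that the data cannot yet resolve. The loss in (\ref{eq:orders}) occurs in a fixed exponential family and persists at all large sample sizes.

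A cumulative bound gives a next-sample bound for an \emph{average} of posterior predictives \cite{yang}. Bounding the risk of the posterior predictive itself is harder, as Gr\"unwald \& Kot{\l}owski \cite{gk} pointed out. We know of no earlier bound of order $1/n$ for $\qJ$ that is uniform over the families (\ref{eq:family}).

The proofs borrow several ideas. Dowty \cite{dowty} bounded the total Jeffreys volume of logistic regression by projecting onto coordinates, and the upper bound in Lemma \ref{lem:poisson} is a local version of this. Lemma \ref{lem:posterior} uses a standard exponential inequality for posteriors \cite{zhang}. The envelopes of Section \ref{sec:envelopes} are a form of Lewis weights \cite{lewis,cohen,jlls}, which we combine with backwards analysis \cite{seidel}. The covariance step of the main proof follows the usual way of bounding the total influence of a monotone function \cite{odonnell}. The example in Section \ref{sec:lower} is modeled on toric degenerations \cite{psv}.

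\subsection{Adequacy of Assumptions}
We assume nothing beyond (\ref{eq:family}). The true probabilities may be arbitrarily small, the Fisher information may be badly conditioned, and the maximum likelihood estimate need not exist. The theory of right-invariant priors does not apply here, because a group acts on a finite set through finitely many permutations and so cannot be transitive on the family.

Some restriction on the sample space is necessary. By Proposition \ref{prop:minimax}, for fixed $d\ge4$ and $n\ge Cd$, even the minimax risk can be made arbitrarily large by increasing $k$. No bound in terms of $d$ and $n$ alone therefore holds for all exponential families. We make no claims about infinite sample spaces, and we do not optimize the constants.

\section{Main Result}
We first show that the Laplace approximation to the Jeffreys marginal likelihood is accurate up to a factor $e^{O(\Delta)}$ for every data set. This controls the risk over long horizons. To control a single step, we then measure how far the data constrain the log-probability of each symbol.

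\subsection{Mathematical Background}
Let $H^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. This is convex in $p'$ and at most $D_{KL}(p\parallel p')$. Operations on vectors in $\R^\Y$ are taken element-wise. For positive vectors we put
$$\mathcal D(\lambda\parallel\nu)=\sum_y\left(\lambda_y\log\frac{\lambda_y}{\nu_y}-\lambda_y+\nu_y\right)\ge0.$$

\begin{defn}
A \textbf{log-linear manifold} of dimension $r$ is a set $\{\nu=\lambda e^v\mid v\in V\}$, where $\lambda\in(0,\infty)^\Y$ and $V\subseteq\R^\Y$ is an $r$-dimensional subspace. Its volume $\Vol$ is the Riemannian volume induced by the embedding $z=\sqrt\nu\in\R^\Y$, or the unit mass if $r=0$. A \textbf{basis} is a set $S\subseteq\Y$ for which the restriction $V\to\R^S$ is bijective.
\end{defn}

For a basis $S$, the coordinates $z_S=(z_y)_{y\in S}$ form a global chart with image $(0,\infty)^S$. By the Cauchy-Binet formula, the squared volume element is the sum of the squared elements $dz_S$. Hence
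\begin{equation}\label{eq:cb}
dz_S\ \le\ d\Vol\ \le\sum_{S'\text{ basis}}dz_{S'}.
\end{equation}
If the coordinate $z_y$ is not constant, its level sets are log-linear manifolds of dimension $r-1$. Since $z_y$ is $1$-Lipschitz, the coarea formula \cite[3.2.22]{federer} gives, for measurable $f\ge0$,
\begin{equation}\label{eq:coarea}
\int f\,d\Vol\ \ge\ \int_0^\infty\left(\int_{\{z_y=s\}}f\,d\Vol\right)ds.
\end{equation}

For the family (\ref{eq:family}), the cone $\{s^2p_\theta\mid s>0,\ \theta\in\R^d\}$ is a log-linear manifold of dimension $D=d+1$. Its subspace $V$ is spanned by the constants and the coordinates of $y\mapsto\mathbf a_y$. The vectors $\sqrt{p_\theta}$ lie on the unit sphere and inherit the metric $\mathcal I/4$, so
\begin{equation}\label{eq:cone}
d\Vol=2^{-d}s^d\,ds\,d\muJ(\theta).
\end{equation}
For counts $\bx\in[0,\infty)^\Y$ with total $t$, let $Z(\bx)=\int\prod_yp_\theta(y)^{x_y}\,d\muJ(\theta)$. Integrating out $s$ gives
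\begin{equation}\label{eq:Z}
\widetilde Z(\bx):=\int\prod_y\nu_y^{x_y}e^{-\nu_y}\,d\Vol=2^{-D}\,\Gamma(t+D/2)\,Z(\bx).
\end{equation}
By (\ref{eq:cb}) and (\ref{eq:cone}), the density of $\muJ$ is at most a multiple of $\sum_S\prod_{y\in S}p_\theta(y)^{1/2}$. Each term decays exponentially in $\|\theta\|$, because $(\mathbf a_y)_{y\in S}$ affinely spans $\R^d$. Thus $\muJ$ is finite and has all moments.

We will often use that $\Delta\ge d$ and $\log\binom kD\le D\log(ek/D)\le2\Delta$.

\subsection{Uniform Laplace Approximation}
\begin{lemma}\label{lem:poisson}
For every point $\lambda$ of a log-linear manifold of dimension $r$,
$$\int e^{-\mathcal D(\lambda\parallel\nu)}\,d\Vol(\nu)\ge e^{-r}\sqrt{\frac{r!}{k^r}},\qquad \int e^{-\|\sqrt\nu-\sqrt\lambda\|^2}\,d\Vol(\nu)\le\binom kr\pi^{r/2}.$$
\end{lemma}
\begin{proof}
For the upper bound, apply (\ref{eq:cb}) and keep only the coordinates in $S'$ in the exponent of each term.

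We prove the lower bound by induction on $r$. It is trivial for $r=0$. For $r\ge1$, consider the symmetric convex body
$$U=\Big\{v\in V\ \Big|\ \sum_y4\lambda_y\sinh^2(v_y/2)\le1\Big\}.$$
The sum equals $\mathcal D(\lambda\parallel\lambda e^v)+\mathcal D(\lambda\parallel\lambda e^{-v})$, so $\mathcal D(\lambda\parallel\lambda e^v)\le1$ on $U$. Let $b_y=\max_{v\in U}v_y$ and $w_y=4\lambda_y\sinh^2(b_y/2)$. As $v$ ranges over $U$, the coordinate $z_y=\sqrt{\lambda_y}\,e^{v_y/2}$ covers an interval of length $\sqrt{w_y}$.

We claim that $\sum_yw_y\ge r$. The quadratic form $P(v)=\sum_{y:\,b_y>0}w_yv_y^2/b_y^2$ is positive definite on $V$. Since $\sinh(s)/s$ increases for $s>0$, we have $P\ge1$ on the boundary of $U$, and therefore $\{P\le1\}\subseteq U$. Taking the trace of $P$ in a $P$-orthonormal basis gives
$$r=\sum_{y:\,b_y>0}\frac{w_y}{b_y^2}\max_{P(v)\le1}v_y^2\le\sum_yw_y.$$

Choose $y$ with $w_y\ge r/k$. On a level set of $z_y$, let $\lambda'$ minimize $\mathcal D(\lambda\parallel\cdot)$. The minimizer exists by coercivity, and $\lambda'-\lambda$ is orthogonal to $\{v\in V\mid v_y=0\}$. Consequently
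$$\mathcal D(\lambda\parallel\nu)=\mathcal D(\lambda\parallel\lambda')+\mathcal D(\lambda'\parallel\nu)$$
for all $\nu$ in this level set. The first term is at most $1$ for an interval of levels of length at least $\sqrt{r/k}$. Now apply the induction hypothesis to each of these level sets and use (\ref{eq:coarea}).
\end{proof}

\begin{prop}\label{prop:laplace}
For all $\theta_0\in\R^d$ and $t>0$,
\begin{equation}\label{eq:hellinger}
\int e^{-tH^2(p_{\theta_0},p_\theta)}\,d\muJ(\theta)\le e^{C\Delta}(t+d)^{-d/2}.
\end{equation}
For all $\bx\in[0,\infty)^\Y$ with total $t$ and maximal likelihood $\hat L=\sup_\theta\prod_yp_\theta(y)^{x_y}$,
\begin{equation}\label{eq:bic}
\Big|\log Z(\bx)-\log\hat L+\frac d2\log(t+d)\Big|\le C\Delta.
\end{equation}
\end{prop}
\begin{proof}
Put $s_1=\sqrt{t/2}$. We have $\|s\sqrt{p_\theta}-s_1\sqrt{p_{\theta_0}}\|^2\le2(s-s_1)^2+tH^2(p_{\theta_0},p_\theta)$. By (\ref{eq:cone}) and Lemma \ref{lem:poisson},
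$$2^{-d}\int_0^\infty s^de^{-2(s-s_1)^2}ds\ \int e^{-tH^2(p_{\theta_0},p_\theta)}d\muJ\le\binom kD\pi^{D/2}.$$
The range $\sqrt d\le s-s_1\le\sqrt d+1$ contributes at least $(t/2+d)^{d/2}e^{-8d}$ to the first integral. This proves (\ref{eq:hellinger}).

Suppose now that all $x_y>0$. Then the likelihood has a maximizer $\hat\theta$, and $\bx-tp_{\hat\theta}$ is orthogonal to $V$. It follows that
$$\prod_yp_\theta(y)^{x_y}=\hat L\,e^{-tD_{KL}(p_{\hat\theta}\parallel p_\theta)},\qquad \prod_y\nu_y^{x_y}e^{-\nu_y}=t^te^{-t}\hat L\,e^{-\mathcal D(tp_{\hat\theta}\parallel\nu)}.$$
The first identity and (\ref{eq:hellinger}) give the upper bound on $Z(\bx)$. The second identity, (\ref{eq:Z}) and Lemma \ref{lem:poisson} give the lower bound, because Stirling's formula yields $\Gamma(t+D/2)\le Ct^te^{-t}(t+d)^{d/2}$.

For general $\bx$, add $\varepsilon$ to each count and let $\varepsilon\downarrow0$. The likelihood increases pointwise to its limit, so its supremum and its integral both converge.
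\end{proof}

From now on fix $\theta^*$, write $p=p_{\theta^*}$, and let $y_1,y_2,\dots$ be i.i.d.\ from $p$. Let $v_\theta=\log(p_\theta/p)\in V$ and define
$$S_n(\theta)=\sum_{i=1}^nv_\theta(y_i),\qquad F_n=\sup_\theta S_n(\theta)\ge0,\qquad G_n=\log\Big((n+d)^{d/2}\int e^{S_n}d\muJ\Big).$$
In this notation, (\ref{eq:bic}) says that for every sample
\begin{equation}\label{eq:GF}
|G_n-F_n|\le C\Delta.
\end{equation}
We write $\langle\cdot\rangle_n$ for the posterior mean given $\by_{1:n}$. We also use the even convex function
$$\phi(s)=\frac{s^2}{1+|s|},\qquad \phi(\infty)=\infty.$$

\begin{lemma}\label{lem:posterior}
For $n\ge1$, let
$$M_n=\Delta+F_n+\Big\langle nH^2(p,p_\theta)+\sum_{i=1}^n\phi(v_\theta(y_i))\Big\rangle_n.$$
Then $M_n\le C\Delta+\xi$ for a random variable $\xi\ge0$ with $\E\xi^2\le C$. In particular, $\E M_n^2\le C\Delta^2$ and $\E G_n^2\le C\Delta^2$.
\end{lemma}
\begin{proof}
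Let $\Psi(\theta)$ be the expression inside the posterior mean. For $0<\beta\le1/4$ and real $s$,
$$e^{s/2}\big(e^{\beta\phi(s)}-1\big)\le\beta\phi(s)e^{s/2+|s|/4}\le C\beta\,(e^{s/2}-1)^2.$$
The last step holds because the ratio of the two functions stays bounded as $s\to0$ and as $s\to\pm\infty$. Write $H=H(p,p_\theta)$. Since $\E e^{v_\theta(y_1)/2}=1-H^2/2$, a small universal $\beta$ gives
$$\E\,e^{S_n(\theta)/2+\beta\Psi(\theta)}\le\big(1-H^2/2+C\beta H^2\big)^ne^{\beta nH^2}\le e^{-nH^2/4}.$$
By (\ref{eq:hellinger}), the variable $W=(n+d)^{d/2}\int e^{S_n/2+\beta\Psi}d\muJ$ has $\E W\le e^{C\Delta}$. Jensen's inequality, $S_n\le F_n$ and (\ref{eq:GF}) give
$$\log W=G_n+\log\big\langle e^{\beta\Psi-S_n/2}\big\rangle_n\ge\frac{F_n}2+\beta\langle\Psi\rangle_n-C\Delta.$$
Hence $\E e^{\beta(M_n-C\Delta)}\le1$ for a suitable $C$. By Markov's inequality, $\xi=(M_n-C\Delta)_+$ satisfies $\Prob(\xi>s)\le e^{-\beta s}$.
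\end{proof}

\subsection{Sample Envelopes}\label{sec:envelopes}
Lemma \ref{lem:posterior} controls $v_\theta$ at the observed symbols. The next construction transfers this control to the other symbols.

\begin{defn}
An \textbf{envelope} of a sample $y_1,\dots,y_N$ is a quadratic form $Q$ on $V$ together with a function $u:\Y\to[0,\infty]$, finite on the sample, such that
$$Q(v)=\sum_{i=1}^N\frac{v(y_i)^2}{1+u(y_i)},\qquad u(y)=\sup\{|v(y)|\mid v\in V,\ Q(v)\le\Delta\}.$$
\end{defn}

\begin{lemma}\label{lem:envelope}
Every sample has a unique envelope, and it has the following properties.
\begin{enumerate}
\item If $v\in V$ and $\sum_i\phi(v(y_i))\le\Delta$, then $Q(v)\le\Delta$.
\item For $N$ i.i.d.\ draws from $p$, we have $\E\sum_yp(y)\min\{\phi(u(y)),\Delta\}\le4D\Delta/(N+1)$.
\item For $N\ge64D$ such draws, we have $\Prob\big(p(u>\Delta)>1/2\big)\le CD/N^2$.
\end{enumerate}
\end{lemma}
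\begin{proof}
\emph{Existence.} For $\omega\in[0,\Delta+1]^N$, let $\Phi(\omega)_i$ be the supremum of $|v(y_i)|$ subject to $\sum_jv(y_j)^2/(1+\omega_j)\le\Delta$. The map $\Phi$ is order-preserving, and $\Phi(\omega)_i\le\sqrt{\Delta(1+\omega_i)}\le\Delta+1$. By the Knaster-Tarski theorem it has a fixed point, which defines an envelope.

\emph{Comparison.} Let $(Q,u)$ and $(\tilde Q,\tilde u)$ be envelopes of two subsamples of one sample. Let $Q_0$ be the sum of those terms of $Q$ whose index belongs to both subsamples. We claim that for $0<\alpha\le1$,
\begin{equation}\label{eq:compare}
Q_0\ge\alpha Q\quad\Longrightarrow\quad\tilde u\le u/\alpha.
\end{equation}
Under the hypothesis, $\ker\tilde Q\subseteq\ker Q_0\subseteq\ker Q$. So there is a smallest $\tau\ge1$ with $Q\le\tau^2\tilde Q$, and then $\tilde u\le\tau u$. Inserting this into the formula for $\tilde Q$ gives $\tilde Q\ge Q_0/\tau\ge\alpha Q/\tau$. Minimality gives $\tau^2\le\tau/\alpha$, which proves (\ref{eq:compare}).

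The case $\alpha=1$ shows that the envelope is unique, hence independent of the order of the sample. It also shows that $u$ can only decrease when observations are added.

1. Suppose that $Q(v)>\Delta$, and choose $0<s<1$ with $Q(sv)=\Delta$. Then $|sv(y_i)|\le u(y_i)$ for all $i$, so
$$\sum_i\phi(v(y_i))>\sum_i\phi(sv(y_i))\ge Q(sv)=\Delta.$$

2. Consider a sample of any size $j$. Write $u_i=u(y_i)$, and let $u^{-i}$ be the envelope function with $y_i$ left out. The $i$th term of $Q$ is at most $(\phi(u_i)/\Delta)\,Q$. Taking the trace on $V/\ker Q$ gives $\sum_i\phi(u_i)/\Delta=\operatorname{rank}Q\le D$.

If $\phi(u_i)\le\Delta/2$, then (\ref{eq:compare}) with $\alpha=1/2$ gives $u^{-i}(y_i)\le2u_i$, and so $\phi(u^{-i}(y_i))\le4\phi(u_i)$. Otherwise $\Delta\le2\phi(u_i)$. Therefore every sample satisfies
\begin{equation}\label{eq:loo}
\sum_{i=1}^j\min\{\phi(u^{-i}(y_i)),\Delta\}\le4D\Delta.
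\end{equation}
Take $j=N+1$ and use exchangeability.

3. Let $E_j$ be the set $\{u>\Delta\}$ for the envelope of $\by_{1:j}$. These sets decrease with $j$. Put $I_j=\mathbf 1\{y_j\in E_{j-1}\}$. Conditional on $\by_{1:j-1}$, the mean of $I_j$ is $p(E_{j-1})$.

Let $\pi_j$ be the mean of $I_j$ conditional on the unordered sample $\by_{1:j}$ and on $y_{j+1},\dots,y_N$. Since $u>\Delta\ge1$ implies $\phi(u)\ge\Delta/2$, inequality (\ref{eq:loo}) gives $\pi_j\le8D/j$.

Take all sums over $N/2<j\le N$, so that $\sum\pi_j\le8D$. The sum $\sum(I_j-p(E_{j-1}))$ is a martingale, and $\sum(I_j-\pi_j)$ is a martingale in reversed time. Each has second moment at most $\sum\E I_j\le8D$. Their difference $\sum(p(E_{j-1})-\pi_j)$ therefore has second moment at most $32D$. If $p(E_N)>1/2$, this difference is at least $N/4-8D\ge N/8$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Statement of the Theorem}
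For comparison with $\qJ$, we average it over the second half of the sample sizes:
$$\bar q(y\mid\by_{1:n})=\frac1{n-\lfloor n/2\rfloor+1}\sum_{j=\lfloor n/2\rfloor}^n\qJ(y\mid\by_{1:j}).$$
To predict $m$ samples, $\bar q$ uses the $m$-fold product of this distribution.

\begin{thm}\label{thm:main}
There is a universal constant $C$ such that the following statements hold for every family (\ref{eq:family}) and every $\theta^*\in\R^d$.
\begin{enumerate}
\item For all $n\ge0$ and $m\ge1$,
$$\Big|R_{n,m}(\theta^*,\qJ)-\frac d2\log\frac{n+m+d}{n+d}\Big|\le C\Delta\qquad\text{and}\qquad R_{n,m}(\theta^*,\qJ)\le R^*_{n,m}+2C\Delta.$$
\item For all $n\ge Cd$ and $1\le m\le n$,
$$R_{n,m}(\theta^*,\qJ)\le C\Delta\min\Big\{1,\frac{\sqrt d\,m}{n}\Big\}.$$
\item For all $n,m\ge1$, we have $R_{n,m}(\theta^*,\bar q)\le C\Delta m/n$. In particular, $R^*_{n,m}\le C\Delta m/n$.
\end{enumerate}
\end{thm}
\begin{proof}
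1. By the definition of $G_n$,
$$R_{n,m}(\theta^*,\qJ)=\frac d2\log\frac{n+m+d}{n+d}+\E G_n-\E G_{n+m}.$$
Both expectations are $O(\Delta)$, by Lemma \ref{lem:posterior} or, for $n=0$, by (\ref{eq:GF}). The normalized Jeffreys prior is proper, so $\qJ$ minimizes the average risk under it \cite{aitchison}. Hence $R^*_{n,m}\ge\inf_\theta R_{n,m}(\theta,\qJ)$, which gives the second inequality.

2. The chain rule states that
\begin{equation}\label{eq:chain}
R_{n,m}(\theta^*,\qJ)=\sum_{j=n}^{n+m-1}R_{j,1}(\theta^*,\qJ).
\end{equation}
In view of statement 1, it suffices to prove $R_{n,1}(\theta^*,\qJ)\le C\sqrt d\,\Delta/n$.

Write $q=\qJ(\cdot\mid\by_{1:n})$, $\delta=\log(q/p)$, $M=M_n$ and $\bar v=\langle v_\theta\rangle_n\in V$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\delta\ge\bar v,\qquad nH^2(p,q)\le M,\qquad\sum_{i=1}^n\phi(\bar v(y_i))\le M.
\end{equation}
Moreover,
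\begin{equation}\label{eq:increment}
\delta(y_{n+1})=G_{n+1}-G_n-\frac d2\log\frac{n+1+d}{n+d}.
\end{equation}

Let $N=\lfloor n/2\rfloor$, and let $(Q,u)$ be the envelope of $\by_{1:N}$. Since $M\ge\Delta$ and $\phi$ is convex with $\phi(0)=0$, part 1 of Lemma \ref{lem:envelope} applies to $(\Delta/M)\bar v$. Thus
\begin{equation}\label{eq:inside}
Q\big((\Delta/M)\bar v\big)\le\Delta\qquad\text{and}\qquad|\bar v|\le(M/\Delta)\,u.
\end{equation}
We split $\Y$ into three sets, which depend only on $\by_{1:N}$:
$$A_0=\{u\le1\},\qquad A_1=\{1<u\le\Delta\},\qquad A_2=\{u>\Delta\}.$$
Since $u/2\le\phi(u)\le u$ for $u\ge1$, part 2 of Lemma \ref{lem:envelope} gives
\begin{equation}\label{eq:masses}
n\,\E\,p(A_1\cup A_2)\le Cd\Delta,\qquad n\,\E\sum_{A_1}p\,u^2\le Cd\Delta^2,\qquad n\,\E\,p(A_2)\le Cd.
\end{equation}
The loss $\mathcal L=D_{KL}(p\parallel q)=\sum p\,(e^\delta-1-\delta)$ equals $T_0+T_1+T_2+T_3$, where
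$$T_0=\sum_{A_0}p\,(e^\delta-1-\delta),\qquad T_1=-\sum_{A_1}p\,\delta,\qquad T_2=-\sum_{A_2}p\,\delta,\qquad T_3=\sum_{A_1\cup A_2}(q-p).$$

\emph{The terms $T_0$ and $T_3$.} For $a\ge1$ and $s\ge-a$ we have $e^s-1-s\le Ca(e^{s/2}-1)^2$. On $A_0$, (\ref{eq:jensen}) and (\ref{eq:inside}) give $\delta\ge-M/\Delta$. Hence $nT_0\le CM^2/\Delta$, which has expectation at most $C\Delta$.

Next, $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p\,(\sqrt q-\sqrt p)$. The Cauchy-Schwarz inequality gives
$$nT_3\le M+2\sqrt{M\,n\,p(A_1\cup A_2)}.$$
By (\ref{eq:masses}), the right side has expectation at most $C\sqrt d\,\Delta$.

\emph{The term $T_1$.} We compare $p$ with the second half of the sample. Define a linear functional on $V$ by
$$\zeta(v)=\sum_{i=N+1}^n\Big(\mathbf 1_{A_1}(y_i)\,v(y_i)-\sum_{A_1}p\,v\Big).$$
On the functionals that vanish on $\ker Q$, the expression $\|\zeta\|=\sup_{Q(v)\le\Delta}|\zeta(v)|$ is a Hilbert norm. Evaluation at $y\in A_1$ is such a functional, and its norm is $u(y)$. Conditional on $\by_{1:N}$, the summands of $\zeta$ are independent and centered. So (\ref{eq:masses}) gives $\E\|\zeta\|^2\le Cd\Delta^2$.

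Let $N_1$ be the number of indices $N<i\le n$ with $y_i\in A_1$. Then $\E N_1\le Cd\Delta$. Using $|s|\le\phi(s)+\sqrt{\phi(s)}$ together with (\ref{eq:jensen}) and (\ref{eq:inside}), we get
$$(n-N)\,T_1\le|\zeta(\bar v)|+\sum_{i=N+1}^n\mathbf 1_{A_1}(y_i)\,|\bar v(y_i)|\le\frac M\Delta\|\zeta\|+M+\sqrt{N_1M}.$$
By Cauchy-Schwarz and Lemma \ref{lem:posterior}, the right side has expectation at most $C\sqrt d\,\Delta$.

\emph{The term $T_2$.} Here $\bar v$ is not controlled, and we use the symmetry of $G_{n+1}$ in the observations instead. Let
$$X=\sum_{i=N+1}^{n+1}\big(\mathbf 1_{A_2}(y_i)-p(A_2)\big).$$
By (\ref{eq:masses}), $\E X^2\le Cd$. Conditional on $\by_{1:N}$, all summands of $X$ have the same covariance with $G_{n+1}$, and the last one is uncorrelated with $G_n$. By (\ref{eq:increment}),
$$\frac{\E[G_{n+1}X\mid\by_{1:N}]}{n+1-N}=\E\Big[\delta(y_{n+1})\big(\mathbf 1_{A_2}(y_{n+1})-p(A_2)\big)\,\Big|\,\by_{1:N}\Big]=\E\big[p(A_2)\,\mathcal L-T_2\mid\by_{1:N}\big].$$
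The event $\Omega=\{p(A_2)\le1/2\}$ depends only on $\by_{1:N}$. Since $\E G_{n+1}^2\le C\Delta^2$, we obtain
$$\E[T_2\mathbf 1_\Omega]\le\frac12\E[\mathcal L\mathbf 1_\Omega]+\frac{C\sqrt d\,\Delta}n.$$

\emph{Conclusion.} Our upper bounds for $T_0$, $T_1$ and $T_3$ are nonnegative, so their expectations can only decrease when restricted to $\Omega$. Adding the four terms and absorbing $\frac12\E[\mathcal L\mathbf 1_\Omega]$ gives $\E[\mathcal L\mathbf 1_\Omega]\le C\sqrt d\,\Delta/n$.

For $n\ge Cd$, part 3 of Lemma \ref{lem:envelope} gives $\Prob(\Omega^c)\le Cd/n^2$. From (\ref{eq:increment}), (\ref{eq:GF}) and $F_{n+1}\ge0$ we get $-\delta\le F_n+C\Delta$ on all of $\Y$. Hence $\mathcal L\le C\Delta+\xi$, with $\xi$ as in Lemma \ref{lem:posterior}, and
$$\E[\mathcal L\mathbf 1_{\Omega^c}]\le\frac{C\Delta d}{n^2}+\frac{C\sqrt d}n\le\frac{C\Delta}n.$$

3. Put $N=\lfloor n/2\rfloor$. By convexity of the loss, (\ref{eq:chain}) and statement 1,
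$$R_{n,1}(\theta^*,\bar q)\le\frac{R_{N,\,n-N+1}(\theta^*,\qJ)}{n-N+1}\le\frac{C\Delta}n.$$
The risk of the $m$-fold product is $m$ times as large.
\end{proof}

\section{Sharpness}\label{sec:lower}
We now construct a family in which the loss of $\qJ$ is concentrated as much as Theorem \ref{thm:main} allows. It contains a large number of regions with substantial Jeffreys volume. Many of them remain compatible with the data while at least half of certain symbols are unobserved. All of them are excluded as soon as one more of these symbols appears.

\subsection{Construction}
Let $d\ge4$ and $k\ge Cd$. Put
$$\ell=\lfloor(d-1)/3\rfloor,\qquad K=\lfloor(k-2)/\ell\rfloor-6,\qquad s_0=\lceil\ell/2\rceil.$$
Then $d/6\le\ell\le d/3$. If $C$ is large enough, then also
\begin{equation}\label{eq:K}
\ell\log(K/64)-4\ge c\Delta.
\end{equation}
Let $\mathbf e_1,\dots,\mathbf e_K$ be equally spaced unit vectors in $\R^2$. The alphabet consists of two special symbols $0$ and $*$, and of one symbol $y$ for each of the following affine functions $f_y$ of $\vartheta=(t,\eta)\in\R^\ell\times(\R^2)^\ell$. The indices range over $j\le\ell$ and $i\le K$.
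\begin{itemize}
\item \emph{Main symbols:} $-t_j$.
\item \emph{Wall symbols:} $t_j-1$, $\ \pm\eta_{j,1}-2$ and $\pm\eta_{j,2}-2$.
\item \emph{Hidden symbols:} $\eta_j\cdot\mathbf e_i-1-2(s_0-t_1-\dots-t_\ell)$.
\end{itemize}
There are $2+6\ell+K\ell\le k$ symbols in total.

\begin{defn}\label{def:example}
Fix $L_0\ge0$. For free parameters $\nu_0,\nu_*>0$ and $\chi\in\R^{3\ell}$, put $L=L_0+\log(\nu_0/\nu_*)$ and
$$\log\nu_y=\log\nu_*+\nabla f_y\cdot\chi+f_y(0)L\qquad\text{for }y\notin\{0,*\}.$$
The family $\mathcal P(L_0)$ consists of the normalized vectors $\nu/\sum_y\nu_y$.
\end{defn}

The vectors $\nu$ form a log-linear manifold of dimension $3\ell+2$ that is closed under scaling. Hence $\mathcal P(L_0)$ is a family (\ref{eq:family}) of dimension $3\ell+1\le d$, and it has $h\equiv1$ if $L_0=0$. When $L>0$ we put $\vartheta=\chi/L$, so that
\begin{equation}\label{eq:tropical}
\nu_y=\nu_*\,e^{Lf_y(\vartheta)}\qquad\text{for }y\notin\{0,*\}.
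\end{equation}

\begin{defn}
A sample is \textbf{$B$-critical} if it contains $0$ and $*$, contains no wall or hidden symbol, misses exactly $s_0$ main symbols, and has at most $B$ entries different from $0$.
\end{defn}

\begin{lemma}\label{lem:drop}
For every $B\ge1$ there is an $L_1$, depending only on $\ell$, $K$ and $B$, with the following property. Let $\by_{1:N}$ be a $B$-critical sample with $x_0$ zeros, and let $L_0+\log x_0\ge L_1$. Then in the family $\mathcal P(L_0)$, every missing main symbol $y$ has
$$\qJ(y\mid\by_{1:N})\le\frac5N\Big(\frac{64}K\Big)^\ell.$$
\end{lemma}
\begin{proof}
See Appendix \ref{sec:drop}.
\end{proof}

\begin{lemma}\label{lem:critical}
There is a universal $B_0$ for which the following holds. Let $n\ge C\ell$ and $\rho=(\log2)/n$. Let $p^\circ$ put mass $\rho$ on $*$ and on each main symbol, and the remaining mass on $0$. For $n\le N\le n+n/\sqrt\ell$, a sample of size $N$ from $p^\circ$ is $B_0\ell$-critical with probability at least $c/\sqrt\ell$.
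\end{lemma}
\begin{proof}
See Appendix \ref{sec:critical}.
\end{proof}

\subsection{Lower Bounds}
\begin{thm}\label{thm:lower}
There are universal $c,C>0$ such that for all $d\ge4$ and $k\ge Cd$, some family (\ref{eq:family}) of dimension at most $d$ on at most $k$ points satisfies
$$\sup_{\theta^*}R_{n,m}(\theta^*,\qJ)\ge c\Delta\min\Big\{1,\frac{\sqrt d\,m}n\Big\}\qquad\text{for all }n\ge Cd\text{ and }m\ge1.$$
There is also such a family with $h\equiv1$ for which the bound holds for all sufficiently large $n$.
\end{thm}
\begin{proof}
Take $L_1$ from Lemma \ref{lem:drop} with $B=B_0\ell$. We prove the bound for $\mathcal P(L_0)$ whenever $n\ge Cd$ and
$$L_0+\log n\ge\max\{L_1+\log2,\ \log(4k)\}.$$
The first claim then follows by choosing $L_0$ large, and the second by choosing $L_0=0$.

Let $p$ be the member of the family with $\chi=0$, $\nu_0=1$ and $\nu_*=\rho/(1-(\ell+1)\rho)\le1/n$. Then $L\ge\log(4k)$. Main symbols have $\nu_y=\nu_*$. Wall and hidden symbols have $f_y(0)\le-1$, so their total weight is at most $1/(4n)$. Therefore $p\ge(1-\frac1{4n})\,p^\circ$.

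Let $n\le N\le n+n/\sqrt\ell$. Since $(1-\frac1{4n})^N\ge1/2$, Lemma \ref{lem:critical} shows that a sample of size $N$ from $p$ is $B$-critical with probability at least $c/\sqrt\ell$. Such a sample has $x_0\ge n/2$, so Lemma \ref{lem:drop} applies. Each of the $s_0\ge\ell/2$ missing main symbols has $p(y)\ge\rho/2$ and
$$\frac{p(y)}{\qJ(y\mid\by_{1:N})}\ge\frac1{15}\Big(\frac K{64}\Big)^\ell.$$
The loss is a sum of the terms $p\,(e^\delta-1-\delta)\ge p\max\{0,-\delta-1\}$, where $\delta=\log(\qJ/p)$. By (\ref{eq:K}), the loss on a critical sample is at least $c\ell\Delta/n$. Hence $R_{N,1}(p,\qJ)\ge c\sqrt\ell\,\Delta/n$. At least $\min\{m,n/\sqrt\ell\}$ terms of (\ref{eq:chain}) obey this bound, which proves the theorem.
\end{proof}

Compare this with statement 3 of Theorem \ref{thm:main}. For $m\le n/\sqrt d$, the worst-case risk of $\qJ$ in this family is at least $c\sqrt d$ times the minimax risk. For $m=\lfloor n/\sqrt d\rfloor$ and large $d$, the difference of the two is at least $c\Delta$. So the additive term in statement 1 also has the right order.

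\begin{prop}\label{prop:minimax}
For $d\ge4$, $k\ge Cd$, $n\ge Cd$ and $1\le m\le n$, some family (\ref{eq:family}) of dimension at most $d$ on at most $k$ points has $R^*_{n,m}\ge c\Delta m/n$.
\end{prop}
\begin{proof}
Keep $\nu_0$ and $\nu_*$ as in the previous proof. For $\iota\in\{1,\dots,K\}^\ell$, take the member of $\mathcal P(L_0)$ with $t_j=(s_0-\frac14)/\ell$ and $\eta_j=\frac32\mathbf e_{\iota_j}$ for all $j$. The hidden symbols $(j,\iota_j)$ have $f_y(\vartheta)=0$, and all other $f_y(\vartheta)$ are negative. As $L_0\to\infty$, this distribution converges to the one with mass $\rho$ on $*$ and on each $(j,\iota_j)$, and the remaining mass on $0$.

Give $\iota$ the uniform prior. Then $R^*_{n,m}$ is at least the Bayes risk, which is the conditional mutual information $I(\iota;\by^*_{1:m}\mid\by_{1:n})$. This is continuous in the joint distribution, because all variables take finitely many values. In the limit, a sample either reveals $\iota_j$ or carries no information about it. The mutual information therefore tends to
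$$\ell\,(1-\rho)^n\big(1-(1-\rho)^m\big)\log K\ge c\Delta m/n.$$
It remains to choose $L_0$ large.
\end{proof}

Since $\Delta$ increases with $k$ and with $d\le k$, the three results \ref{thm:main}, \ref{thm:lower} and \ref{prop:minimax} together prove (\ref{eq:orders}).

\section{Application to Ising Models}
The number of symbols enters only through its logarithm, so the bounds remain useful on exponentially large sample spaces. Consider a graph with $s$ vertices and edge set $E$, and the model
$$p_\theta(\sigma)\propto\exp\Big(\sum_i\theta_i\sigma_i+\sum_{\{i,j\}\in E}\theta_{ij}\sigma_i\sigma_j\Big),\qquad\sigma\in\{-1,1\}^s.$$

\begin{coro}
Let $d=s+|E|$ and $n\ge Cd$. For all external fields and all couplings,
$$R_{n,1}(\theta^*,\qJ)\le\frac{Cs\,d^{3/2}}n,\qquad R_{n,1}(\theta^*,\bar q)\le\frac{Cs\,d}n.$$
\end{coro}
\begin{proof}
The statistics are distinct nonconstant characters of $\{-1,1\}^s$, so the family has dimension $d$. Since $k=2^s$, we have $\Delta\le2sd$. Now apply Theorem \ref{thm:main}.
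\end{proof}

No condition on the temperature or on the degrees is needed. We do not know whether the factor $\sqrt d$ is really lost in Ising models.

\appendix
\section{Predictive Probability of a Missing Symbol}\label{sec:drop}
Proof of Lemma \ref{lem:drop}: In this appendix $D=3\ell+2$. Let $\bx$ be the counts of the sample, and let $\bx'$ be the counts after adding one missing main symbol. By (\ref{eq:Z}), the predictive probability of that symbol is
\begin{equation}\label{eq:ratio}
\frac{\widetilde Z(\bx')}{(N+D/2)\,\widetilde Z(\bx)}.
\end{equation}

\emph{Integrals in a chart.} This paragraph applies to both $\bx$ and $\bx'$. Define
$$\gamma(\bx)=\Big(\frac{\sqrt\pi}2\Big)^D\prod_y\frac{\Gamma(x_y+\frac12)}{\Gamma(\frac12)},\qquad g_x(s)=\frac{\Gamma(\frac12)}{\Gamma(x+\frac12)}\,s^xe^{-s}.$$
For a basis $S$, let $\E_S$ be the expectation under which the $\nu_y$ with $y\in S$ are independent Gamma variables with shape $x_y+\frac12$ and scale $1$. These coordinates determine $\nu$. For measurable $A$,
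\begin{equation}\label{eq:chart}
\int_A\prod_y\nu_y^{x_y}e^{-\nu_y}\,dz_S=\gamma(\bx)\,\E_S\Big[\mathbf 1_A\prod_{y\notin S}g_{x_y}(\nu_y)\Big].
\end{equation}
We have $g_0(s)=e^{-s}$. For integers $x\ge1$, concavity of the logarithm gives $\prod_{i=1}^x(i-\frac12)\ge x^xe^{-x}$. Hence $g_x(s)\le(s/x)^xe^{x-s}\le(s/x)e^{1-s/x}\le1$.

Call $\nu$ \emph{typical} for $S$ if
$$\nu_y\le e^R\max\{x_y,1\}\ \text{ for all }y,\qquad\nu_y\ge e^{-R}\max\{x_y,1\}\ \text{ if }y\in S\text{ or }x_y\ge1.$$
Put $\varepsilon=2^{-k-1}$. We can choose $R$, independently of the counts, with two properties. First, the conditions on the coordinates in $S$ hold with probability at least $1-\varepsilon$. Second, a violated condition at $y\notin S$ forces $g_{x_y}(\nu_y)\le\varepsilon$. Atypical points then contribute at most $2\varepsilon$ to the expectation in (\ref{eq:chart}).

Let $R'=2R+\log(B+1)$, and take $L_1>R'$. Since $0$ and $*$ are observed, (\ref{eq:tropical}) shows that at a typical point, for all $y\notin\{0,*\}$,
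\begin{equation}\label{eq:typical}
L\ge L_1-R',\qquad f_y(\vartheta)\le\frac{R'}L,\qquad f_y(\vartheta)\ge-\frac{R'}L\ \text{ if }y\in S\text{ or }x_y\ge1.
\end{equation}
Below, $o(1)$ refers to $L_1\to\infty$ with $\ell$, $K$ and $B$ fixed. It is uniform in $L_0$ and in the sample.

\emph{The numerator.} The counts $\bx'$ miss only $s_0-1$ main symbols. At a typical point, (\ref{eq:typical}) gives $t_j=o(1)$ for the observed main symbols. The walls give $t_j\le1+o(1)$ and $\|\eta_j\|\le2\sqrt2+o(1)$ for all $j$. Thus $\sum_jt_j\le s_0-1+o(1)$, and every hidden symbol has
$$f_y(\vartheta)\le2\sqrt2-3+o(1).$$
Since $2\sqrt2<3$, for large $L_1$ a basis that contains a hidden symbol has no typical points. By (\ref{eq:chart}), these bases together contribute at most $2^k\cdot2\varepsilon\,\gamma(\bx')=\gamma(\bx')$. There are at most $2^{6\ell+2}$ other bases, and each contributes at most $\gamma(\bx')$. By (\ref{eq:cb}),
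$$\widetilde Z(\bx')\le5\cdot64^\ell\,\gamma(\bx').$$

\emph{The denominator.} Put $t_j=0$ if the $j$th main symbol occurs in $\bx$, and $t_j=1$ otherwise. Then $\sum_jt_j=s_0$. Let each $\eta_j$ be a vertex of the polygon $\{\eta\in\R^2\mid\eta\cdot\mathbf e_i\le1\text{ for all }i\}$, so that $\|\eta_j\|=1/\cos(\pi/K)<2$. This gives $K^\ell$ distinct points $\vartheta^\circ$.

At each of them exactly $3\ell$ of the functions $f_y$ vanish: one for each $t_j$ and two for each $\eta_j$. Their gradients are linearly independent, and all other $f_y$ are negative. These $3\ell$ symbols, together with $0$ and $*$, therefore form a basis $S$ that contains every observed symbol.

Let $A$ be the set on which the coordinates in $S$ satisfy the conditions of typicality. On $A$ we have $L\ge L_1-R'$ and $|f_y(\vartheta)|\le R'/L$ for the $3\ell$ symbols above, so $\vartheta=\vartheta^\circ+o(1)$. For large $L_1$, the $K^\ell$ sets $A$ are therefore disjoint. By (\ref{eq:tropical}), also $\sum_{y\notin S}\nu_y=o(1)$ on $A$. The expectation in (\ref{eq:chart}) is thus at least $(1-\varepsilon)(1-o(1))\ge1/2$. By (\ref{eq:cb}),
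$$\widetilde Z(\bx)\ge\tfrac12K^\ell\,\gamma(\bx).$$
Finally $\gamma(\bx')=\gamma(\bx)/2$. Inserting both bounds into (\ref{eq:ratio}) proves the lemma.

\section{Probability of a Critical Sample}\label{sec:critical}
Proof of Lemma \ref{lem:critical}: The counts have the law of independent Poisson variables with means $Np^\circ(y)$, conditioned on having total $N$. We first work with the unconditioned variables.

The symbol $*$ and each main symbol have mean $\alpha=N\rho\in[\log2,\,(1+\ell^{-1/2})\log2]$. Each of them appears with probability
$$1-e^{-\alpha}=\tfrac12+O(\ell^{-1/2})\in[\tfrac12,\tfrac34].$$
By Stirling's formula, with probability at least $c/\sqrt\ell$ the symbol $*$ and exactly $\lfloor\ell/2\rfloor$ main symbols appear.

Condition on this event. The number $T$ of nonzero entries is then a sum of $\lfloor\ell/2\rfloor+1$ independent Poisson variables conditioned to be positive, each with mean $\alpha/(1-e^{-\alpha})$. So $T$ has mean $(\ell+1)\alpha+O(\sqrt\ell)$ and variance $O(\ell)$. By Chebyshev's inequality, with conditional probability at least $1/2$,
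$$|T-(\ell+1)\alpha|\le C\sqrt\ell,$$
and in particular $T\le B_0\ell$ for a universal $B_0$.

The number of zeros is an independent Poisson variable with mean $a=N-(\ell+1)\alpha$. If $n/\ell$ exceeds a large universal constant, then $a\ge N/2$, $N-T\ge1$ and $|N-T-a|\le\sqrt a$. By Stirling's formula, the number of zeros equals $N-T$ with probability at least $c/\sqrt N$. The total equals $N$ with probability at most $1/\sqrt N$. Dividing by this probability gives the bound $c/\sqrt\ell$.
\end{document}
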